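# The Smoothness Constant and the Attainable Accuracy for a Class of Split Variational Inequality Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a consistent split variational inequality problem with nonexpansive constraints is studied when the second space is 2-uniformly smooth with constant $d\ge1$. The first space is uniformly smooth and 2-uniformly convex, and the operator of the inequality is monotone and Lipschitz. Given a bound $R$ on the generalized distance to a solution, a cyclic method is shown to converge strongly to a solution of the inequality whose fixed point residual is at most $\min\{1,2(d-1)\}\|A\|R$, where $A$ is the linking operator. In the worst case over spaces with constant $d$, this level is asymptotically optimal, both as $d\to1$ and as $d\to\infty$, among randomized methods that evaluate the mappings and the duality map a bounded number of times. For every $d>1$, spaces are constructed in which any level below $\frac{d-1}{d+1}\|A\|R$ costs exponentially many evaluations in the dimension. In their separable infinite dimensional version, no number of nested limits of deterministic methods always yields the exact solution.

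## 1. Introduction

Let $E_1$ and $E_2$ be smooth real Banach spaces with normalized duality maps $J$ and $J_2$, and let $C\subset E_1$ be nonempty, closed, and convex. The data considered here are

1. a bounded linear operator $A:E_1\to E_2$;
2. mappings $T_1,\dots,T_m:E_2\to E_2$ that are *nonexpansive*, that is, $\|T_ix-T_iy\|\le\|x-y\|$;
3. a $k$-Lipschitz map $f:C\to E_1^*$ that is *monotone*, that is, $\langle x-y,fx-fy\rangle\ge0$.

Write $\mathrm{VI}(C,f)=\{z\in C:\langle v-z,fz\rangle\ge0\ \text{for all }v\in C\}$. The problem is to find a point of

$$\Gamma=\{z\in \mathrm{VI}(C,f):\operatorname{res}(z)=0\},\qquad \operatorname{res}(x)=\max_i\|Ax-T_iAx\|. \tag{1}$$

Split variational inequalities go back to Censor, Gibali, and Reich [2]. In 2017, Tian and Jiang [3] gave a weakly convergent method for (1) in Hilbert spaces with $m=1$.

We say that $E_2$ has *smoothness constant* $d$ if

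$$\|x+y\|^2\le\|x\|^2+2\langle y,J_2x\rangle+d\|y\|^2\qquad(x,y\in E_2). \tag{2}$$

In 2020, Ali, Adam, and Ibrahim [1] proposed the following cyclic scheme, with $x_1\in C_1=C$ and the notation of Section 2:

$$\begin{cases}y_n=J^{-1}\big(Jx_n-\gamma A^*J_2(I-T_{[n]})Ax_n\big),\\ t_n=\Pi_CJ^{-1}(Jy_n-\lambda fy_n),\quad z_n=\Pi_CJ^{-1}(Jy_n-\lambda ft_n),\\ C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,y_n)\le\phi(v,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1.\end{cases} \tag{3}$$

**Theorem 1** (see [1]). *Suppose that $E_1$ is uniformly smooth and 2-uniformly convex, $E_2$ has smoothness constant $d\in(0,1)$, $A\neq0$, and $\Gamma\ne\emptyset$. For sufficiently small $\gamma,\lambda>0$, the sequence (3) converges strongly to a point of $\Gamma$.*

Taking $x=0$ in (2) shows that $d\ge1$ in every nonzero space, and $d=1$ forces the parallelogram law. Chidume [4] raised an objection of this kind to a similar hypothesis in [5]. Outside Hilbert spaces, therefore, one has to deal with $d>1$.

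Other results with a Banach second space, such as those of Takahashi [6] and Nakajo [7], concern demimetric mappings. For these, an inequality $\langle y-p,J_2r\rangle\ge c\|r\|^2$ is assumed, where $r=y-Ty$ and $Tp=p$. For a nonexpansive $T$, inequality (23) of [1] gives only

$$2\langle y-p,J_2r\rangle\ge\|r\|^2-(d-1)\|y-p\|^2, \tag{4}$$

which is useful while $\|r\|>\sqrt{d-1}\,\|y-p\|$. The difficulty comes from the split structure. For a fixed point problem alone, averaged iteration gives residual $O(N^{-1/2})$ after $N$ steps in every normed space [8].

*Remark 1.* The role of $d$ in [1] suggests three questions.

Q1. How small a residual can a cyclic method guarantee when $d>1$?

Q2. Can any other method do better with a bounded number of evaluations?

Q3. Can an exact solution be reached when the amount of work is unlimited?

Put

$$b_d=\min\{1,\,2(d-1)\},$$

and scale the problem so that $\|A\|$ and the generalized distance to a solution are at most one. Theorem 2 reaches the level $b_d$, so the square root suggested by (4) can be replaced by a linear term. Theorems 3 and 4 show that, in the worst case over spaces with constant $d$, this level is optimal up to a factor of three for all $d>1$. It is asymptotically optimal as $d\to1$ and as $d\to\infty$. The sharp factor $2$ as $d\to1$ refers to methods that, like (3), learn the norm of $E_2$ by evaluating $J_2$. If the whole norm is known in advance, our lower bound has $\sqrt2$ in its place. Theorem 5 answers Q3 negatively for deterministic methods, in a suitable separable space for each $d>1$. The exact optimal level for a fixed $d>1$ is not determined here.

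Several ingredients have earlier sources. The quantity estimated in Lemma 5 is the skewness of Fitzpatrick and Reznick [9]. Shrinking projections come from [10], and the cut used for $f$ is of the type in [11]. The evaluation model and the device of hiding a solution from the queries follow Nemirovsky and Yudin [12]. Theorem 3 exploits a failure of Opial's condition [13]. Theorem 4 builds on the classical fact that fixed point sets can be nonconvex without strict convexity; see [14]. Nested limits were used to measure difficulty by Hansen [15], and Neumann [16] studied the computability of fixed points in uniformly convex spaces. We know of no earlier upper or lower bound for the attainable residual in (1) in terms of $d$.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and denote Hilbert norms by $|\cdot|$. The index $[n]\in\{1,\dots,m\}$ is congruent to $n$ modulo $m$.

Let $E_1$ be uniformly smooth and 2-uniformly convex. Then $J$ is a norm continuous bijection. The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies

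$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{5}$$

For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$.

*Definition 1.* An instance of (1) is *normalized* if $E_1$ is a Hilbert space, $0\in C$, $f=0$, $m=1$, $\|A\|\le1$, and $\Gamma$ contains a point of norm at most one.

A method is told $E_1$, $C$, $A$, $d$, and the topological vector space $E_2$. An *evaluation* returns $Ty$ or $J_2y$ at a chosen point $y\in E_2$; the latter also gives $\|y\|$. A *deterministic method* is any rule that assigns to each finite list of answers either a further evaluation or an output in $C$. A *randomized method* also uses a random seed, and its rule is jointly measurable. Only evaluations are counted.

*Definition 2.* Let $\beta(d)$ be the infimum of the numbers $b$ with the following property. For some $N$, a randomized method using at most $N$ evaluations returns a point with residual at most $b$, with probability at least $1/2$, on every normalized instance in which $E_2$ has smoothness constant $d$. Define $\beta^*(d)$ in the same way for methods that are also told the norm of $E_2$. Clearly $\beta^*(d)\le\beta(d)$.

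**Lemma 1** (see [17, 18]). *Let $E_1$ be as above. There is $\alpha>0$ such that $\alpha\|x-y\|^2\le\phi(x,y)$ for all $x,y$; in a Hilbert space one can take $\alpha=1$. If $\tilde x=\Pi_Dx$ and $v\in D$, then*
$$\langle v-\tilde x,J\tilde x-Jx\rangle\ge0,\qquad \phi(v,\tilde x)+\phi(\tilde x,x)\le\phi(v,x).$$

**Lemma 2** (see [19]). *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^n$, $|e|=1$, and $0\le\varepsilon<1$, then $\mathbb P(\langle v,e\rangle\ge\varepsilon)\le \exp(-n\varepsilon^2/2)$.*

**Lemma 3** (see [20, Theorems 13.7 and 22.4]). *Every Borel subset of $\{0,1\}^{\mathbb N}$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$. There is no countable ordinal $\xi$ such that all Borel subsets of $\{0,1\}^{\mathbb N}$ belong to the class $\boldsymbol\Sigma^0_\xi$.*

Our examples use convex hulls of ellipsoids. The next proof is the usual argument that convex envelopes inherit upper bounds on second differences.

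**Lemma 4.** *Let $\mathcal Q$ be a nonempty family of squares of equivalent Hilbert norms on a Hilbert space $V$, with $Q\le dQ'$ for all $Q,Q'\in\mathcal Q$. Put*
$$\|y\|_{\mathcal Q}=\inf\Big\{\sum_{i=1}^nQ_i(y_i)^{1/2}:\ n\ge1,\ y=\sum_{i=1}^ny_i,\ Q_i\in\mathcal Q\Big\}.$$
*Then:*

1. *$\|\cdot\|_{\mathcal Q}$ is an equivalent norm with smoothness constant $d$;*
2. *it is the largest seminorm dominated by every $Q^{1/2}$, $Q\in\mathcal Q$;*
3. *if $\|Ty-Ty'\|_{\mathcal Q}^2\le Q(y-y')$ for all $y,y'\in V$ and $Q\in\mathcal Q$, then $T$ is nonexpansive for $\|\cdot\|_{\mathcal Q}$.*

*Proof.* Parts 2 and 3 follow from the triangle inequality, as does
$$\|y\|_{\mathcal Q}^2\le Q(y)\le d\|y\|_{\mathcal Q}^2\qquad(Q\in\mathcal Q).$$
Let $x=\sum x_i$ with $x_i\ne0$, and let $Q_i\in\mathcal Q$. Put $L=\sum Q_i(x_i)^{1/2}$ and $\theta_i=Q_i(x_i)^{1/2}/L$. Since $x\pm y=\sum\theta_i(x_i/\theta_i\pm y)$, convexity and the parallelogram law give
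$$\|x+y\|_{\mathcal Q}^2+\|x-y\|_{\mathcal Q}^2\le\sum\theta_i\big(2L^2+2Q_i(y)\big)\le2L^2+2d\|y\|_{\mathcal Q}^2.$$
Taking the infimum replaces $L$ by $\|x\|_{\mathcal Q}$. Hence the convex function $\tau\mapsto\|x+\tau y\|_{\mathcal Q}^2$ is differentiable and becomes concave when $d\tau^2\|y\|_{\mathcal Q}^2$ is subtracted. Comparing this concave function with its tangent at $0$ gives (2). □

## 3. Main Results

We first replace (4) by a sharper estimate.

**Lemma 5.** *Let $E_2$ have smoothness constant $d\ge1$. Then*
$$|\langle x,J_2y\rangle-\langle y,J_2x\rangle|\le(d-1)\|x\|\|y\|\qquad(x,y\in E_2). \tag{6}$$
*Moreover, if $\|v-r\|\le\|v\|$ and $b_d\|v\|\le b<\|r\|$, then*
$$2\langle v,J_2r\rangle\ge\|r\|(\|r\|-b). \tag{7}$$

*Proof.* For (6), we may assume $\|x\|=\|y\|=1$. Put
$$p=\langle y,J_2x\rangle,\quad q=\langle x,J_2y\rangle,\quad S=\|x+y\|^2,\quad D=\|x-y\|^2.$$
Applying (2) to $x+y=2x-(x-y)$ and to $y-x=2y-(x+y)$ gives
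$$S\le4p+dD,\qquad D\le-4q+dS.$$
Directly from (2), we also have $S\le1+2p+d$ and $D\le1-2q+d$. Therefore
$$4(q-p)\le(d-1)(S+D)\le2(d-1)\big(d+1-(q-p)\big).$$
This rearranges to $q-p\le d-1$. Exchanging $x$ and $y$ proves (6).

Now let $\|v-r\|\le\|v\|$. Then $\|v-\tau r\|\le\|v\|$ for $0\le\tau\le1$, and (6) gives
$$0\le\frac{\|v\|^2-\|v-r\|^2}{2}=\int_0^1\langle r,J_2(v-\tau r)\rangle\,d\tau\le\langle v,J_2r\rangle-\frac{\|r\|^2}{2}+(d-1)\|r\|\|v\|.$$
This proves (7) when $b_d=2(d-1)$. When $b_d=1$, use instead
$$\langle v,J_2r\rangle=\|r\|^2+\langle v-r,J_2r\rangle\ge\|r\|(\|r\|-b)>0.\qquad\square$$

**Theorem 2.** *Let $E_1$ be uniformly smooth and 2-uniformly convex, and let $E_2$ have smoothness constant $d\ge1$. Let $C,A,f,T_1,\dots,T_m$ be as in Section 1. Let $x_1\in C_1=C$ and $R\ge0$, and suppose that some $z\in\Gamma$ satisfies $\phi(z,x_1)\le\alpha R^2$. Fix $b\ge b_d\|A\|R$ and $\lambda>0$ with $\lambda k<\alpha$. Generate $\{x_n\}$ by*

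$$\begin{cases}r_n=(I-T_{[n]})Ax_n,\qquad t_n=\Pi_CJ^{-1}(Jx_n-\lambda fx_n),\\ D_n=\{v:2\langle Ax_n-Av,J_2r_n\rangle\ge\|r_n\|(\|r_n\|-b)\}\ \text{ if }\|r_n\|>b,\\ D_n=E_1\ \text{ if }\|r_n\|\le b,\\ C_{n+1}=\{v\in C_n\cap D_n:\langle v-t_n,ft_n\rangle\le0\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1.\end{cases} \tag{8}$$

*Then $\{x_n\}$ converges strongly to a point $x^*\in\mathrm{VI}(C,f)$ with $\operatorname{res}(x^*)\le b$. Moreover, for every $N\ge1$ there is $n\le mN$ such that*
$$\operatorname{res}(x_n)\le b+\|A\|R\sqrt{\frac8N},\qquad \|x_n-t_n\|\le R\sqrt{\frac{\alpha}{(\alpha-\lambda k)N}}. \tag{9}$$

*Proof.* The argument has four steps.

*Step 1. The sequence is well defined and converges.* Each $C_n$ is closed and convex. Suppose $z\in C_n$, and put $W_n=\phi(x_n,x_1)$. By Lemma 1,
$$\alpha\|z-x_n\|^2+W_n\le\alpha R^2.$$
Thus $v=Ax_n-Az$ satisfies $b_d\|v\|\le b$. Also $\|v-r_n\|=\|T_{[n]}Ax_n-Az\|\le\|v\|$, so Lemma 5 gives $z\in D_n$. By monotonicity,
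$$\langle z-t_n,ft_n\rangle\le\langle z-t_n,fz\rangle\le0.$$
Hence $z\in C_{n+1}$, and induction shows that the sequence is well defined.

For $l\ge n$ we have $x_l\in C_n$, so
$$\alpha\|x_l-x_n\|^2\le\phi(x_l,x_n)\le W_l-W_n. \tag{10}$$
Thus $\{W_n\}$ is nondecreasing and bounded by $\alpha R^2$, and $x_n$ converges to some $x^*\in C$.

*Step 2. The fixed point residual.* Since $x_{l+1}\in D_l$, in both cases of (8) we have
$$\|r_l\|\le b+2\|A\|\|x_{l+1}-x_l\|.$$
Given $n$ and $i$, choose $l$ with $n\le l<n+m$ and $[l]=i$. The map $(I-T_i)A$ is $2\|A\|$-Lipschitz, so
$$\|(I-T_i)Ax_n\|\le b+2\|A\|\big(\|x_l-x_n\|+\|x_{l+1}-x_l\|\big).$$
By (10) and the Cauchy–Schwarz inequality,
$$\operatorname{res}(x_n)\le b+\|A\|\sqrt{8(W_{n+m}-W_n)/\alpha}. \tag{11}$$

*Step 3. The variational inequality residual.* Lemma 1 gives
$$\langle v-t_n,Jt_n-Jx_n+\lambda fx_n\rangle\ge0\qquad(v\in C). \tag{12}$$
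Take $v=x_{n+1}$ and use $\langle x_{n+1}-t_n,ft_n\rangle\le0$. Then
$$\begin{aligned}2\langle x_{n+1}-t_n,Jt_n-Jx_n\rangle&\ge2\lambda\langle x_{n+1}-t_n,ft_n-fx_n\rangle\\&\ge-\lambda k\big(\|x_{n+1}-t_n\|^2+\|t_n-x_n\|^2\big).\end{aligned}$$
Together with (5), Lemma 1, and (10), this yields
$$(\alpha-\lambda k)\|t_n-x_n\|^2\le\phi(x_{n+1},x_n)\le W_{n+m}-W_n. \tag{13}$$

*Step 4. Conclusion.* For some $n\in\{1,m+1,\dots,(N-1)m+1\}$, we have $W_{n+m}-W_n\le\alpha R^2/N$. This gives (9). Letting $n\to\infty$ in (11) gives $\operatorname{res}(x^*)\le b$. By (13), $t_n\to x^*$. Passing to the limit in (12) gives $x^*\in\mathrm{VI}(C,f)$. □

*Remark 2.* For $d=1$ one may take $b=0$. No bound $R$ is then needed to run the method, and $x^*\in\Gamma$. Also, (8) evaluates $f$ only on $C$, whereas the point $y_n$ in (3) may lie outside $C$.

We now show that the factor $2$ in $b_d$ cannot be lowered by any method.

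**Theorem 3.** *There are absolute constants $K>0$ and $d_0>1$ such that the following hold for $1<d\le d_0$.*

1. *There is a sequence of normalized instances with $E_1=\ell_2$, each having a unique solution and a second space with smoothness constant $d$, with this property. For every $N$ and every randomized method using at most $N$ evaluations, the probability that the output $x$ satisfies*
$$\operatorname{res}(x)<2(d-1)-K(d-1)^{3/2}$$
*tends to zero along the sequence.*
2. *If $2(d-1)$ is replaced by $\sqrt2\,(d-1)$, the same holds with one fixed second space, whose norm is known to the method.*

*Proof.* Let $\{e_j\}_{j\ge1}$ be the standard basis of $H=\ell_2$. For $u\in H$, write $u_j=\langle u,e_j\rangle$ and $u^{(j)}=u-u_je_j$. Let $V=\mathbb R\times H$ and $Au=(0,u)$, and let $C$ be the closed unit ball of $H$. Throughout, $\kappa>0$ is sufficiently small, $\eta=\kappa^{3/2}$, and all implied constants are absolute.

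*Step 1. The norms.* Define $Q_0(t,u)=t^2+|u|^2$ and, for $j\ge1$,
$$Q_j(t,u)=(1-\eta)u_j^2+(1+\eta)(t+\kappa u_j)^2+(1+\eta)|u^{(j)}|^2.$$
Expanding gives $|Q_j-Q_0-2\kappa tu_j|\le2\eta Q_0$. We also have $|2tu_j|\le Q_0$ and $|2t(u_j-u_l)|\le\sqrt2\,Q_0$. By Lemma 4:

- the norm $\|\cdot\|_j$ generated by $\{Q_0,Q_j\}$ has smoothness constant $1+\kappa+O(\eta)$;
- the norm $\|\cdot\|_*$ generated by $\{Q_0,Q_1,Q_2,\dots\}$ has smoothness constant $1+\sqrt2\,\kappa+O(\eta)$.

The Cauchy–Schwarz inequality, applied to $t=(t+\kappa u_j)-\kappa u_j$, gives
$$t^2\le\Big(\frac1{1+\eta}+4\kappa^2\Big)\Big((1+\eta)(t+\kappa u_j)^2+\frac{u_j^2}4\Big).$$
Since $\kappa^2=o(\eta)$, the first factor is at most $(1+\eta/2)^{-1}$. Consequently
$$Q_j(t,u)\ge\Big(1+\frac\eta2\Big)\big(t^2+|u^{(j)}|^2\big)+\frac{u_j^2}2. \tag{14}$$
In each of the above norms, therefore, $\|(t,u)\|\ge|t|$. Since each family contains $Q_0$, we also have $\|A\|\le1$.

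*Step 2. The mappings.* Define $\rho>0$ by $(1+\eta)(1+\sqrt\kappa)\rho^2=1$. Since $\kappa^2/\eta=\sqrt\kappa$, the Cauchy–Schwarz inequality gives
$$(1+\eta)\rho^2(p+\kappa q)^2\le p^2+\eta q^2\qquad(p,q\in\mathbb R). \tag{15}$$
The function $h_j(u)=\big((u_j)_+^2+\frac12|u^{(j)}|^2\big)^{1/2}$ is sublinear. Put
$$\sigma_j(u)=\big(1-h_j(e_j-u)\big)_+,$$
$$T^j(t,u)=\Big((1+\rho)\kappa\big(1-\sigma_j(u)\big)-\rho t,\ \ \sigma_j(u)e_j\Big).$$
We claim that
$$Q_j(T^jy-T^jy')\le Q_l(y-y')\qquad(y,y'\in V,\ l\ge0). \tag{16}$$

Write $y-y'=(t,u)$, $a=u_j$, and $w=|u^{(j)}|$. Let $s$ be the corresponding difference of the values of $\sigma_j$. After exchanging $y$ and $y'$ if necessary, $s\ge0$. Sublinearity of $h_j$ gives
$$0\le s\le\big(a_+^2+w^2/2\big)^{1/2}. \tag{17}$$
The left side of (16) equals
$$\Delta=(1-\eta)s^2+(1+\eta)\rho^2(t+\kappa s)^2.$$
By (15) with $(p,q)=(t,s)$,
$$\Delta\le t^2+s^2\le t^2+a^2+w^2/2.$$
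This is at most $Q_0(t,u)$. By (14), it is also at most $Q_l(t,u)$ for every $l\ge1$ with $l\ne j$.

For $l=j$, we first verify that
$$s^2+\tfrac12(s-a)^2\le a^2+w^2. \tag{18}$$
By convexity in $s$, it suffices to check the endpoints in (17). The endpoint $s=0$ is clear. At the other endpoint there are two cases:

- If $a\ge0$, then $s^2=a^2+w^2/2$ and $(s-a)^2\le w^2/2$.
- If $a<0$, then $s^2=w^2/2$ and $\frac12(s-a)^2\le s^2+a^2$.

Both give (18). Now apply (15) with $(p,q)=(t+\kappa a,\,s-a)$. Since $\eta\le(1-\eta)/2$, inequality (18) gives
$$\begin{aligned}\Delta&\le(1-\eta)s^2+\eta(s-a)^2+(t+\kappa a)^2\\&\le(1-\eta)(a^2+w^2)+(t+\kappa a)^2\le Q_j(t,u).\end{aligned}$$
This proves (16).

By Lemma 4, $T^j$ is nonexpansive for both $\|\cdot\|_j$ and $\|\cdot\|_*$. The equation $T^jAu=Au$ holds exactly when $u=e_j$. Thus we have normalized instances with $\Gamma=\{e_j\}$. In either norm,
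$$\sigma_j(u)=0\quad\Longrightarrow\quad\operatorname{res}(u)\ge(1+\rho)\kappa. \tag{19}$$

*Step 3. A fixed evaluation is eventually independent of $j$.* Fix $y=(t,u)\in V$. If $u=0$, then $h_j(e_j-u)=1$. Otherwise,
$$h_j(e_j-u)^2\longrightarrow1+|u|^2/2>1\qquad(j\to\infty).$$
Hence, for all large $j$,
$$\sigma_j(u)=0,\qquad T^jy=T^\infty y:=\big((1+\rho)\kappa-\rho t,\ 0\big). \tag{20}$$

Let $\ell_y$ be the functional given by the $Q_0$ inner product with $y$, and suppose $y\ne0$. By (14), for every $z\in V$,
$$\ell_y(z)^2\le\Big(\frac{t^2+|u^{(j)}|^2}{1+\eta/2}+2u_j^2\Big)Q_j(z).$$
The factor in parentheses is less than $Q_0(y)$ for large $j$. Also $\ell_y(z)^2\le Q_0(y)Q_0(z)$. Part 2 of Lemma 4 then gives
$$|\ell_y(z)|\le Q_0(y)^{1/2}\|z\|_j.$$
But $\ell_y(y)=Q_0(y)$ and $\|y\|_j\le Q_0(y)^{1/2}$. So $y$ and $\ell_y$ both have norm $Q_0(y)^{1/2}$, and the duality map of $\|\cdot\|_j$ sends $y$ to $\ell_y$ for all large $j$. This is also true for $y=0$.

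*Step 4. The lower bound.* Fix a method and a value of its seed. Run it with the answers $T^\infty y$ and $\ell_y$. It makes finitely many evaluations and returns some $x$. By Step 3, for all large $j$ its run on the instance $(\|\cdot\|_j,T^j)$ is identical to this run, and $\sigma_j(x)=0$. By (19), the residual is then at least $(1+\rho)\kappa$.

This holds for every seed. By dominated convergence, the probability of a smaller residual tends to zero. The same argument applies to $(\|\cdot\|_*,T^j)$, whose duality map does not depend on $j$.

Finally, $\rho=1-O(\sqrt\kappa)$. By Step 1, smoothness constant $d$ is obtained with $\kappa=(d-1)-O((d-1)^{3/2})$ in part 1, and with $\kappa=(d-1)/\sqrt2-O((d-1)^{3/2})$ in part 2. □

*Remark 3.* The bound on the limit $x^*$ in Theorem 2 is also asymptotically sharp as $d\to1$ for deterministic iterations, if nonseparable spaces are allowed, as they are in [1]. Replace $\ell_2$ by $\ell_2(I)$ with $I$ uncountable. The conclusions of Step 3 hold whenever $u_j=0$. An infinite run with the answers $T^\infty y$ and $\ell_y$ involves only countably many coordinates. For any other $j$, it is also the run on instance $j$. All its iterates and their weak cluster points then have residual at least $(1+\rho)\kappa$.

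The next construction works for every $d>1$ and in every dimension.

**Theorem 4.** *Let $d>1$ and $\mu=(d-1)/(2\sqrt d)$, and let $H$ be a nonzero Hilbert space. There is an equivalent norm on $E_2=\mathbb R\times H$, with smoothness constant $d$, for which $Au=(0,u)$ is an isometry and the following hold.*

1. *For every 1-Lipschitz $g:H\to\mathbb R$, the mapping $T_g(t,u)=(\mu g(u),u)$ is nonexpansive. It fixes $Au$ exactly when $g(u)=0$, and*
$$\|Au-T_gAu\|\ge\frac{d-1}{d+1}\,|g(u)|. \tag{21}$$
2. *Let $H=\mathbb R^n$, let $C$ be its closed unit ball, and let $0<\theta<1$. Suppose that a randomized method, which may know the norm, uses at most $N$ evaluations. If on every normalized instance with these $E_2,A,C$ it attains residual less than $\theta\frac{d-1}{d+1}$ with probability at least $1/2$, then*
$$N+1\ge\tfrac12\exp\big(n(1-\theta^2)/2\big).$$

*Proof.* For $e\in H$ with $|e|\le1$, put
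$$Q_e(t,u)=|u|^2+(t-\mu\langle u,e\rangle)^2.$$
The matrix $\begin{pmatrix}1&0\\2\mu&1\end{pmatrix}$ has operator norm $\mu+\sqrt{1+\mu^2}=\sqrt d$. Hence, with $\tau=t-\mu\langle u,e'\rangle$,
$$Q_e(t,u)\le|u|^2+(|\tau|+2\mu|u|)^2\le d\,Q_{e'}(t,u).$$
Give $E_2$ the norm generated by this family in Lemma 4.

Every $Q_e^{1/2}$ dominates $|u|$ and $|t|/\sqrt{1+\mu^2}$, so the norm does too. If $|t|\le\mu|u|$, then $Q_e(t,u)=|u|^2$ for some $e$, and hence $\|(t,u)\|=|u|$. Thus $A$ is an isometry, and
$$\|T_g(t,u)-T_g(t',u')\|=|u-u'|\le\|(t,u)-(t',u')\|.$$
Since $Au-T_gAu=(-\mu g(u),0)$ and $\mu/\sqrt{1+\mu^2}=(d-1)/(d+1)$, part 1 follows.

For part 2, let $v$ be uniform on the unit sphere and put $g_v(u)=\min\{\theta,|u-v|\}$. The corresponding instance is normalized, with $\Gamma=\{v\}$. If $|u-v|<\theta$, then $u\ne0$ and
$$2\langle u,v\rangle>|u|^2+1-\theta^2\ge2|u|\sqrt{1-\theta^2}.$$
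By Lemma 2, for each fixed $u$ this has probability at most $\exp(-n(1-\theta^2)/2)$.

Fix the seed and run the method with $g\equiv\theta$. The $H$-components of its queries and its output form a list of at most $N+1$ points. If all are at distance at least $\theta$ from $v$, the run with $g_v$ is identical and fails by (21). The success probability, averaged over $v$ and the seed, is therefore at most $(N+1)\exp(-n(1-\theta^2)/2)$. □

**Corollary 1.** *For every $d>1$,*
$$\frac{d-1}{d+1}\le\beta^*(d)\le\beta(d)\le\min\{1,2(d-1)\}.$$
*Moreover,*
$$\lim_{d\downarrow1}\frac{\beta(d)}{d-1}=2,\qquad \liminf_{d\downarrow1}\frac{\beta^*(d)}{d-1}\ge\sqrt2,\qquad \lim_{d\to\infty}\beta(d)=\lim_{d\to\infty}\beta^*(d)=1.$$

*Proof.* On a normalized instance, run (8) for $N$ steps with $x_1=0$, $R=1$, and $b=b_d$. Return the iterate among $x_1,\dots,x_N$ with least residual. This uses $2N$ evaluations and gives residual at most $b_d+\sqrt{8/N}$. The lower bounds follow from Theorem 3 and from Theorem 4, letting first $n\to\infty$ and then $\theta\to1$. □

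## 4. Application to Iterated Limits

Take $H=\ell_2$ in Theorem 4, let $C$ be its closed unit ball, and let $f=0$ and $m=1$. Let $\mathcal T$ be the set of nonexpansive mappings on $E_2$ for which (1) has exactly one solution.

Call a map $\mathcal T\to H$ *elementary* if it is the output of a deterministic method that stops on each $T\in\mathcal T$ after finitely many evaluations. No uniform bound on their number is required. Let $\mathcal L$ be the smallest class of maps that contains the elementary ones and is closed under pointwise weak limits of sequences. It contains the limits of all iterations with elementary iterates that converge on $\mathcal T$, and likewise all double limits, triple limits, and so on.

**Theorem 5.** *For every $d>1$, the map that sends $T\in\mathcal T$ to the solution of (1) does not belong to $\mathcal L$.*

*Proof.* We encode trees as instances of (1).

*Step 1. The instances.* Index an orthonormal basis $\{e_s\}$ of $H$ by the nonempty finite sequences $s$ of positive integers. Write $|s|$ for the length of $s$, and $s|n$ for its initial segment of length $n$. Put $\varepsilon_n=8^{-n}$ and
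$$c_s=\sum_{n=1}^{|s|}4\varepsilon_ne_{s|n},\qquad \psi_s(u)=\min\big\{\varepsilon_{|s|},\ (2\varepsilon_{|s|}-|u-c_s|)_+\big\}.$$

Let $B_s$ be the closed ball with center $c_s$ and radius $2\varepsilon_{|s|}$. Since $6\varepsilon_{n+1}<\varepsilon_n$, the ball of any proper extension of $s$ lies in the open ball with center $c_s$ and radius $\varepsilon_{|s|}$. Two sequences of length $n$ that differ only in the last entry have centers $4\sqrt2\,\varepsilon_n$ apart. Hence the balls of incomparable sequences are disjoint.

It follows that the closed shells $\{\varepsilon_{|s|}\le|u-c_s|\le2\varepsilon_{|s|}\}$ are pairwise disjoint. Each $\psi_s$ is locally constant outside its shell. So any finite sum of distinct $\psi_s$ is locally 1-Lipschitz, and hence 1-Lipschitz.

A *tree* is a set of finite sequences that is closed under initial segments. Trees form a compact metrizable space in the product topology. For a tree $S$, define
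$$g_S=\frac17-\sum_{s\in S,\ |s|\ge1}\psi_s.$$
At any point, at most one term of each length is nonzero. Since $\sum\varepsilon_n=1/7$, the function $g_S$ is nonnegative. It is 1-Lipschitz as a pointwise limit of 1-Lipschitz functions.

We have $g_S(u)=0$ exactly when, for every $n$, some $s\in S$ of length $n$ satisfies $|u-c_s|\le\varepsilon_n$. The zeros are therefore the points $c_x=\lim_nc_{x|n}$, where $x$ is an infinite branch of $S$. They lie in $C$. Let $\mathcal U$ be the set of trees with exactly one infinite branch. Then $T_{g_S}\in\mathcal T$ for $S\in\mathcal U$.

*Step 2. Members of $\mathcal L$ are Borel on these instances.* For fixed $u$, the sequences $s$ with $\psi_s(u)>0$ form a chain. The value $g_S(u)$ is determined by the number, possibly infinite, of members of this chain that lie in $S$. Thus each evaluation has countably many possible answers, each occurring on a Borel set of trees.

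By induction, a deterministic method has only countably many possible finite lists of answers on these instances, and each occurs on a Borel set. For an elementary $\Phi$, every coordinate of $S\mapsto\Phi(T_{g_S})$ is therefore Borel measurable relative to $\mathcal U$. This property passes to pointwise weak limits of sequences, so it holds throughout $\mathcal L$.

Suppose that the solution map belongs to $\mathcal L$. The coordinate $\langle c_x,e_{(1)}\rangle$ is nonzero exactly when $x$ begins with $1$. So there is a Borel set $\mathcal D$ of trees such that, for $S\in\mathcal U$,
$$S\in\mathcal D\iff\text{the branch of }S\text{ begins with }1. \tag{22}$$
Choose a countable ordinal $\xi$ with $\mathcal D\in\boldsymbol\Sigma^0_\xi$.

*Step 3. The contradiction.* Let $B\subset\{0,1\}^{\mathbb N}$ be Borel. Apply Lemma 3 to $B$ and its complement, and prefix the elements of the two closed sets by $1$ and $2$, respectively. This gives a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:F\to\{0,1\}^{\mathbb N}$ such that $\pi(x)\in B$ exactly when $x$ begins with $1$.

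For $a\in\{0,1\}^{\mathbb N}$, define the tree
$$S_a=\{x|n:\ x\in F,\ n\ge0,\ \pi(x)|n=a|n\}.$$
Whether $s\in S_a$ depends only on the first $|s|$ entries of $a$, so $a\mapsto S_a$ is continuous. The sequence $\pi^{-1}(a)$ is a branch of $S_a$. Conversely, for any branch $y$ there are $x^n\in F$ with $x^n\to y$ and $\pi(x^n)\to a$. Hence $y\in F$ and $\pi(y)=a$.

Thus $S_a\in\mathcal U$, and (22) gives $B=\{a:S_a\in\mathcal D\}\in\boldsymbol\Sigma^0_\xi$. Since $B$ was arbitrary, this contradicts Lemma 3. □

## 5. Application to $L_p$ Spaces

For $2\le p<\infty$, the space $L_p$ has smoothness constant $p-1$ (see [18]).

**Corollary 2.** *In Theorem 2, let $E_2=L_p$ with $2\le p<\infty$, and take*
$$b=\min\{1,2(p-2)\}\|A\|R.$$
*Then (8) converges strongly to a point of $\mathrm{VI}(C,f)$ with residual at most $b$, and (9) holds.*

*Proof.* Apply Theorem 2 with $d=p-1$. □

The lower bounds above use specially constructed norms, and no optimality is claimed for $L_p$ itself.

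## 6. Numerical Example

We finish with a planar example showing that Theorem 1 fails for every $d>1$. In Theorem 4, take $H=\mathbb R$, $C=[-1,1]$, $f=0$, and $g(u)=1-u$. Then
$$T(t,u)=(\mu(1-u),\,u)$$
is affine and nonexpansive, and $\Gamma=\{1\}$.

The norm is invariant under $(t,u)\mapsto(t,-u)$, so $A^*J_2(t,0)=0$ for all $t$. Since $(I-T)Ax=(-\mu(1-x),0)$, scheme (3) gives $y_n=t_n=z_n=x_n$ and $C_{n+1}=C_n$, whatever the step sizes. Started at $x_1=0$, it stays at $0$. For $d=1.21$, we have $\mu=21/220$, and the residual remains at least $21/221$.

Table 1 compares the bounds of Corollary 1 with the level suggested by (4).

| $d$ | Lower bound $\frac{d-1}{d+1}$ | Level $b_d$ reached by (8) | Level $\sqrt{d-1}$ from (4) |
|---|---|---|---|
| 1.0001 | 0.00005 | 0.0002 | 0.01 |
| 1.01 | 0.00498 | 0.02 | 0.1 |
| 1.21 | 0.095 | 0.42 | 0.458 |
| 10 | 0.818 | 1 | 3 |

Table 1: Residual levels for normalized instances (rounded). As $d\to1$, Theorem 3 raises the lower bound for $\beta(d)$ to $(1-o(1))b_d$.

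## References

[1] B. Ali, A. A. Adam, and Y. Ibrahim, "A cyclic method for solutions of a class of split variational inequality problem in Banach space," *Abstract and Applied Analysis*, vol. 2020, Article ID 7151953, 2020.

[2] Y. Censor, A. Gibali, and S. Reich, "Algorithms for the split variational inequality problem," *Numerical Algorithms*, vol. 59, pp. 301–323, 2012.

[3] M. Tian and B. Jiang, "Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space," *Journal of Inequalities and Applications*, vol. 2017, article 123, 2017.

[4] C. E. Chidume, "Remarks on a recent paper titled: 'On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces'," *Journal of Inequalities and Applications*, vol. 2021, article 47, 2021.

[5] J. Tang, S.-S. Chang, L. Wang, and X. Wang, "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces," *Journal of Inequalities and Applications*, vol. 2015, article 305, 2015.

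[6] W. Takahashi, "The split common fixed point problem and the shrinking projection method in Banach spaces," *Journal of Convex Analysis*, vol. 24, pp. 1015–1028, 2017.

[7] K. Nakajo, "On strong convergence for the split common null point problem in two Banach spaces," *Journal of Convex Analysis*, vol. 32, pp. 1023–1044, 2025.

[8] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[9] S. Fitzpatrick and B. Reznick, "Skewness in Banach spaces," *Transactions of the American Mathematical Society*, vol. 275, pp. 587–597, 1983.

[10] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

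[11] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 765–776, 1999.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[14] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[15] A. C. Hansen, "On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators," *Journal of the American Mathematical Society*, vol. 24, pp. 81–124, 2011.

[16] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Logical Methods in Computer Science*, vol. 11, no. 4, 2015, arXiv:1506.05127.

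[17] Y. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, 1996.

[18] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[19] T. Tkocz, "An upper bound for spherical caps," *American Mathematical Monthly*, vol. 119, pp. 606–607, 2012.

[20] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
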